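\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\GG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Analysis of Label-Aligned Sampling for Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cheap substitute for the leverage score of a random feature is its squared correlation with the labels. We ask whether this substitute can deliver the feature counts that leverage scores promise. Used once, it cannot: with $N$ examples it may need $N$ times as many features as plain Monte Carlo. Recomputed on the residual after every draw, it can. Clipped least squares on the sampled features then attains the optimal rate $N^{-2r/(2r+\gamma)}$ with $O(N^{\gamma/(2r+\gamma)})$ features throughout the non-attainable case. No logarithm is lost, although the same labels select and fit the features. We also determine the exact worst-case approximation rate of sampling by the $p$-th power of the residual correlation, from Monte Carlo ($p=0$) to orthogonal matching pursuit ($p=\infty$). The square is the only optimal power. For targets with concentrated weights, it is polynomially better than every label-free method.
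\end{abstract}

\section{Introduction}
Random features \cite{RR07} replace a kernel method by a linear model of dimension $M$. This dimension determines the cost of storing, sending and evaluating the model, so one wants the smallest $M$ that keeps the optimal learning rate. Under a source condition of order $r$ and a capacity condition of order $\gamma$, that rate is $N^{-2r/(2r+\gamma)}$ \cite{CD07,RR17}.

Li, Liu and Wang \cite{LLW} studied distributed ridge regression with random features in the non-attainable case $r<1/2$. For $2r+\gamma\ge1$, their bound asks for $M\gtrsim N^{\alpha/(2r+\gamma)}$, where $\alpha\in[\gamma,1]$ is a compatibility exponent. Monte Carlo sampling guarantees $\alpha=1$, and exact leverage sampling gives $\alpha=\gamma$ \cite{Bach17,RR17}. Their discussion of data-dependent features assumes $\alpha=\gamma$ \cite[Remark 4]{LLW}. Their implementation, however, follows \cite{Liu20} and resamples a feature $\psi_\omega$ with probability proportional to the \emph{alignment score}
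\begin{equation}\label{eq.score}
\Big(\sum_{i=1}^N y_i\,\psi_\omega(x_i)\Big)^2 ;
\end{equation}
see \cite[Section 5.2]{LLW}. This score needs no matrix inverse, and the sum splits over machines. The guarantee in \cite{Liu20} is no better than the Monte Carlo count, whatever the eigenvalue decay. \textit{Which exponent $\alpha$ does alignment sampling really achieve, and can it achieve $\alpha=\gamma$?}

In this paper we answer both questions. The square in \eqref{eq.score} is exactly the right power, but it has to be applied to the residuals. The work is theoretical, and all proofs are in the appendix.

\subsection{Our Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{One-shot alignment fails.} For the periodic spline kernel with Fourier features, the rule \eqref{eq.score} needs $M\gtrsim N\cdot N^{1/(2r+\gamma)}$ (Theorem \ref{thm.oneshot}).
\item \textbf{Residual alignment is optimal.} With a computable stopping rule, it attains the optimal rate with the optimal number of features for all $r\in(0,1/2]$ and $\gamma\in(0,1]$. It needs no leverage scores, sample splitting or unlabeled data, and no lower bound on $2r+\gamma$ (Theorem \ref{thm.oracle}).
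\item \textbf{Only the square works.} Sampling by the $p$-th power of the residual correlation has the exact worst-case exponent
\[
\alpha_p=\gamma\,\frac{1+\gamma s}{\gamma+s},\qquad s=\min\Big\{\frac p2,\frac2p\Big\}
\]
(Theorem \ref{thm.power}). In particular, always taking the best-aligned feature has the same exponent as ignoring the labels.
\item \textbf{Labels can beat leverage.} For targets with weights in $L^q$, $4/3\le q<2$, the same sampler attains the best $M$-term rate. No label-free choice of features does (Theorem \ref{thm.beyond}).
\end{itemize}

\section{Learning with Label-Aligned Random Features}
The sample $D=\{(x_i,y_i)\}_{i=1}^N$ is i.i.d.\ from a distribution $\rho$ with regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, so that the excess risk of $f$ is $\|f-f_\rho\|_\rho^2$. The empirical inner product is $\ip uv_N=\frac1N\sum_iu_iv_i$, where a function is identified with its values on the sample. The kernel is
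\[
K(x,x')=\int_\Omega\psi_\omega(x)\psi_\omega(x')\,d\nu(\omega)
\]
for a probability measure $\nu$. Its RKHS $\HH$ consists of the functions $h=\int g(\omega)\psi_\omega\,d\nu$ with $g\in L^2(\nu)$, and $\|h\|_\HH$ is the least norm of such a $g$.

\subsection{One-shot Alignment}
The procedure of \cite{Liu20,LLW} draws a pool of $P$ candidates from $\nu$. It then makes $M$ independent draws from the pool, with probabilities proportional to \eqref{eq.score}, and fits a linear model on the drawn features.

\subsection{Residual Alignment Sampling (RAS)}
\begin{definition}[Residual sampling with power $p$]\label{def.rs}
Fix an inner product and a target $u_0$. For $t=1,2,\dots$, draw $\omega_t$ from the density
\[
w_t(\omega)=\frac{|\ip{u_{t-1}}{\psi_\omega}|^p}{\int|\ip{u_{t-1}}{\psi_{\omega'}}|^p\,d\nu(\omega')}
\]
with respect to $\nu$. Set $u_t=(I-\Pi_t)u_0$, where $\Pi_t$ is the orthogonal projection onto the span of $\psi_{\omega_1},\dots,\psi_{\omega_t}$. We take $w_t=1$ if $p=0$ or if the denominator vanishes. For $p=\infty$, $\omega_t$ is a maximizer of $|\ip{u_{t-1}}{\psi_\omega}|$, assumed to exist.
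\end{definition}

The total score and the normalized gain of step $t$ are
\[
Z_t=\int\ip{u_{t-1}}{\psi_\omega}^2d\nu(\omega),\qquad X_t=\frac{\|u_{t-1}\|^2-\|u_t\|^2}{Z_t}.
\]
The estimator \texttt{RAS} has a parameter $\lambda>0$. It runs Definition \ref{def.rs} with $p=2$, the empirical inner product and $u_0=y$, and stops at
\begin{equation}\label{eq.stop}
M=\min\Big\{t\ge0:\ \lambda\sum_{j\le t}X_j\ge1\quad\text{or}\quad Z_{t+1}\le\frac\lambda N\|u_t\|_N^2\Big\}.
\end{equation}
The selected features are almost surely linearly independent on the sample, so the least squares fit $\widehat g$ on them is unique. The output is $\widehat f_\lambda=T\widehat g$, where $T$ clips to an interval $[-B,B]$ containing the range of $f_\rho$.

In the \emph{pooled} version, $\nu$ is replaced by the empirical measure of $P$ independent draws from $\nu$. The running time is then $O(NPM)$. If the sample is spread over $m$ machines, each step requires $O(P)$ partial sums from each machine. The output depends neither on $m$ nor on the partition.

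\section{Theoretical Assessment}
\subsection{Assumptions}
\begin{assumption}[Bounded features]\label{a.feat}
The map $(x,\omega)\mapsto\psi_\omega(x)$ is measurable, and $|\psi_\omega(x)|\le\kappa$ for some $\kappa\ge1$.
\end{assumption}
\begin{assumption}[Outputs]\label{a.noise}
We have $|f_\rho|\le B$ and $\E[e^{t(y-f_\rho(x))}\mid x]\le e^{t^2B^2/2}$ for all $t\in\mathbb R$.
\end{assumption}
Assumption \ref{a.noise} holds whenever $|y|\le B$.

\begin{definition}[Integral operator and effective dimensions]
Let $L=\int\psi_\omega\otimes\psi_\omega\,d\nu$ on $L^2_{\rho_X}$, and let
\[
\NN(\lambda)=\operatorname{Tr}\big(L(L+\lambda I)^{-1}\big),\qquad
\GG(\lambda)=\log\det(I+L/\lambda)=\int_\lambda^\infty\NN(t)\frac{dt}t .
\]
\end{definition}
\begin{assumption}[Capacity]\label{a.cap}
For some $\gamma\in(0,1]$ and all $\lambda>0$, $\NN(\lambda)\le Q^2\lambda^{-\gamma}$.
\end{assumption}
\begin{assumption}[Regularity]\label{a.src}
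For some $r\in(0,1/2]$, $f_\rho=L^rg$ with $\|g\|_\rho\le R$.
\end{assumption}
Assumption \ref{a.cap} gives $\GG(\lambda)\le Q^2\lambda^{-\gamma}/\gamma$. We make no compatibility or embedding assumption.

\subsection{Failure of the One-shot Score}
Let $\rho_X$ be uniform on $[0,1]$. Put $\varphi_0=1$, $\varphi_k=\sqrt2\cos(2\pi kx)$ and $\varphi_{-k}=\sqrt2\sin(2\pi kx)$ for $k\ge1$. The features $\varphi_k$ with $\nu(k)\propto\max\{1,|k|\}^{-1/\gamma}$ generate a multiple of the periodic spline kernel used in \cite{RR17,LLW}. They satisfy Assumptions \ref{a.feat} and \ref{a.cap} for $\gamma<1$.

\begin{theorem}\label{thm.oneshot}
Take these features, with $\gamma\in(0,1)$ and $r\in(0,1/2]$. There are $c,R>0$, depending only on $r$ and $\gamma$, with the following property. For $N\ge8$ and $1\le M\le cN^{1+\frac1{2r+\gamma}}$, there is a noiseless distribution satisfying Assumptions \ref{a.noise} and \ref{a.src} with $B=9$, such that for every pool size the span $V$ of the one-shot features obeys
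\[
\E\inf_{f\in V}\|f-f_\rho\|_\rho^2\ \ge\ c\,M^{-\frac{2r}{2r+\gamma+1}} .
\]
\end{theorem}

Hence the optimal rate requires $M\gtrsim N\cdot N^{1/(2r+\gamma)}$, however the features are weighted or regularized. The draws keep returning to the dominant component of the target and miss its fine structure.

\subsection{Optimal Rates with the Residual Score}
\begin{theorem}\label{thm.oracle}
Under Assumptions \ref{a.feat} and \ref{a.noise}, there is an absolute constant $C$ such that, for all $N\ge1$ and $\lambda>0$,
\begin{align*}
\E\|\widehat f_\lambda-f_\rho\|_\rho^2&\le C\inf_{h\in\HH}\big\{\|h-f_\rho\|_\rho^2+\lambda\|h\|_\HH^2\big\}+CB^2\,\frac{\GG(\lambda)+\log(eN)}N,\\
\E M&\le 2e\,\GG(\lambda)+\log N .
\end{align*}
The same bounds hold for the pooled version if $P\ge\kappa^2/\lambda$.
\end{theorem}

The infimum equals $\lambda\ip{f_\rho}{(L+\lambda I)^{-1}f_\rho}_\rho$, which is at most $R^2\lambda^{2r}$ under Assumption \ref{a.src}. This gives the following rates.

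\begin{corollary}\label{cor.rate}
Under Assumptions \ref{a.feat}--\ref{a.src}, the choice $\lambda=N^{-\frac1{2r+\gamma}}$ gives
\[
\E\|\widehat f_\lambda-f_\rho\|_\rho^2=O\big(N^{-\frac{2r}{2r+\gamma}}\big),\qquad \E M=O\big(N^{\frac\gamma{2r+\gamma}}\big).
\]
\end{corollary}

Neither order can be improved for the spline kernel. The first is the classical minimax rate for smoothness $r/\gamma$. For the second, the target \eqref{eq.target} with $J=2M$ is at squared distance at least $\frac12(2M)^{-2r/\gamma}$ from the span of any $M$ features.

\begin{remark}
Choosing $M$ of $P$ features by their fit to the labels normally costs $M\log P/N$ in a risk bound. Here it does not. The rule \eqref{eq.stop} forces the law of the selected features to lie below a label-free determinantal measure (Lemma \ref{lem.dom}). The same determinant gives little weight to feature sets that are ill-conditioned on the sample (Lemma \ref{lem.dev}). We therefore never need the empirical covariance operator to concentrate, which is where the condition $2r+\gamma\ge1$ usually comes from.
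\end{remark}

\subsection{The Exact Exponent of Every Power}
The next two theorems isolate the random features error. We run Definition \ref{def.rs} for a fixed number $M$ of steps, in $L^2_{\rho_X}$ and with $u_0=f_\rho$.

\begin{theorem}\label{thm.power}
Let $\gamma\in(0,1)$, $r\in(0,1/2]$ and $p\in[0,\infty]$. Put $s=\min\{p/2,2/p\}$ and $\alpha_p=\gamma(1+\gamma s)/(\gamma+s)$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions \ref{a.feat}, \ref{a.cap} and \ref{a.src}, we have $\E\|u_M\|_\rho^2\le CR^2M^{-2r/\alpha_p}$, where $C$ depends only on $\kappa,Q,r,\gamma$.
\item For every $M\ge1$ there are a finite family of features of unit norm and a target with $\E\|u_M\|_\rho^2\ge\frac1{50}M^{-2r/\alpha_p}$. They satisfy the same assumptions with absolute constants $\kappa,Q,R$, and $|f_\rho|\le14$.
\end{enumerate}
\end{theorem}

Thus accuracy $N^{-2r/(2r+\gamma)}$ takes $M\asymp N^{\alpha_p/(2r+\gamma)}$ features in the worst case, so $\alpha_p$ takes the place of the compatibility exponent. Since
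\[
\alpha_p-\gamma=\frac{\gamma(1-\gamma)(1-s)}{\gamma+s},
\]
we have $\alpha_p=\gamma$ if and only if $p=2$. Moreover $\alpha_p=\alpha_{4/p}$, and $\alpha_0=\alpha_\infty=1$. Small powers are distracted by common, weakly correlated features. Large powers are distracted by rare, strongly correlated ones.

\subsection{Fewer Features than Leverage Sampling}
Let $\mathcal F_q=\{\int g(\omega)\psi_\omega\,d\nu:\|g\|_{L^q(\nu)}\le1\}$. For $q=2$ this is the unit ball of $\HH$. For $q<2$ it also allows non-attainable targets whose weights concentrate on rare features.

\begin{theorem}\label{thm.beyond}
Let $\gamma\in(0,1)$, $q\in[4/3,2]$ and $\theta=2-2/q$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions \ref{a.feat} and \ref{a.cap}, for $p=2$ and every $f_\rho\in\mathcal F_q$,
\[
\E\|u_M\|_\rho^2\le C\,M^{-\theta/\gamma-(1-\theta)},\qquad C=C(\kappa,Q,\gamma,q).
\]
\item For every $M\ge1$ there is a family with $\kappa=\sqrt2$ and $Q=1$ for which the following hold, with $c=c(\gamma)>0$. Some $f\in\mathcal F_q$ has squared distance at least $cM^{-\theta/\gamma-(1-\theta)}$ from the span of any $M$ features. For every random $M$-dimensional space whose law does not depend on the target, some $f\in\mathcal F_q$ has expected squared distance at least $cM^{-\theta/\gamma}$ from it.
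\end{enumerate}
\end{theorem}

So the sampler attains the best possible rate without knowing $q$ or $\gamma$. In the worst case it gains a factor of at least order $M^{1-\theta}$ over exact leverage sampling and over volume sampling.

\section{Compared with Related Work}
\subsection{Feature Counts in the Non-attainable Case}
The table lists the number of features for the optimal rate when $r\le1/2$. Logarithms are omitted in its first two rows only.
\begin{center}
\begin{tabular}{lll}
\toprule
Sampling rule & Number of features & Range\\ \midrule
Monte Carlo \cite{LLW} & $N^{1/(2r+\gamma)}$ suffice & $2r+\gamma\ge1$\\
Exact leverage \cite{LLW} & $N^{\gamma/(2r+\gamma)}$ suffice & $2r+\gamma\ge1$\\
One-shot alignment (Theorem \ref{thm.oneshot}) & $N^{1+1/(2r+\gamma)}$ are needed & $\gamma<1$\\
Residual alignment (Corollary \ref{cor.rate}) & $N^{\gamma/(2r+\gamma)}$ suffice & all $r,\gamma>0$\\ \bottomrule
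\end{tabular}
\end{center}
Independent leverage sampling carries a logarithmic factor \cite{Bach17,RR17,Li19}. The range is widened in \cite{LLW} to $2r+2\gamma\ge1$ with unlabeled data, and by Wang \cite{Wang26} to $2r+\gamma>\alpha_0$ for an embedding index $\alpha_0$. Averaged online kernel forecasters already give risk bounds of the form in Theorem \ref{thm.oracle} \cite{JGR19}. The new point is that least squares on $O(\GG(\lambda)+\log N)$ features, chosen with the same labels, does so too.

\subsection{Greedy and Randomized Selection}
The recursion in Lemma \ref{lem.opt} is adapted from Barron, Cohen, Dahmen and DeVore \cite{BCDD}, whose risk bounds lose a logarithm. Siegel and Xu \cite{SX} sharpened that recursion with a volume argument, assuming small entropy of the convex hull of the dictionary. Assumption \ref{a.cap} controls the dictionary only on average. Theorem \ref{thm.power} shows that this is not enough for their algorithm ($p=\infty$), but is enough for $p=2$. Randomized matching pursuit appears in \cite{EY}, and sampling by powers of the residual appears for the Kaczmarz method in \cite{St21}. We know of no capacity-dependent rates for such rules.

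\subsection{Determinantal Methods}
The comparison of adaptive sampling with volume sampling is due to Deshpande and Vempala \cite{DV06}. Epperly \cite{Ep26} and Divan and Gilles \cite{DG26} recently used such determinant identities to analyze randomly pivoted Cholesky. Volume sampling itself has log-free approximation rates \cite{BBC20}. These rules score a feature by its distance to the current span and ignore the target. We apply the comparison to a score that does not involve that distance, and use it to control overfitting. The Gaussian perturbation in Lemma \ref{lem.dev} is a PAC-Bayesian device, as in \cite{AC11}. The treatment of the pool is a variant of an argument in \cite{MR22}.

\section{Conclusion}
The alignment score is not a surrogate for leverage when it is computed once. Recomputed on residuals, it matches leverage sampling on source classes and surpasses it on $L^q$ classes. No other power of the correlation matches it.

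Three limitations remain. \texttt{RAS} is sequential, so a distributed run takes $O(M)$ rounds, whereas the averaging in \cite{LLW} takes one. The bound of Theorem \ref{thm.oracle} does not improve beyond $r=1/2$, and it assumes sub-Gaussian noise, whereas \cite{LLW} allows sub-exponential noise. Theorems \ref{thm.power} and \ref{thm.beyond} concern the approximation error only.

\appendix
\section{Proofs}
\subsection{Definitions and Determinant Identities}
Let $a_t(\omega)=\|(I-\Pi_{t-1})\psi_\omega\|^2\le\kappa^2$, and let $z_t(\omega)=\ip{u_{t-1}}{\psi_\omega}^2/Z_t$. Then $z_t$ is a probability density, equal to $w_t$ when $p=2$, and it vanishes where $a_t$ does. Adding $\psi_{\omega_t}$ lowers the squared residual by $\ip{u_{t-1}}{\psi_{\omega_t}}^2/a_t(\omega_t)$. With the convention $0/0=0$, this gives
\begin{equation}\label{eq.gain}
X_t=z_t(\omega_t)/a_t(\omega_t).
\end{equation}

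For $\boldsymbol\omega\in\Omega^k$, let $\Gamma$ and $\widehat\Gamma$ be the Gram matrices of $\psi_{\omega_1},\dots,\psi_{\omega_k}$ under $\ip\cdot\cdot_\rho$ and $\ip\cdot\cdot_N$. Empty determinants equal $1$. Fredholm's expansion reads
\begin{equation}\label{eq.fred}
\sum_{k\ge0}\frac{t^k}{k!}\int\det\Gamma\,d\nu^{\otimes k}=\det(I+tL),\qquad t>0.
\end{equation}
If $v_1,\dots,v_n\in\mathbb R^k$ are independent with $\E v_iv_i^\top=\Gamma$, and $A\succeq0$, then
\begin{equation}\label{eq.det}
\E\det\Big(A+\sum_{i\le n}v_iv_i^\top\Big)\le\det(A+n\Gamma).
\end{equation}
Indeed, for invertible $A$ we have $\E\det(A+v_1v_1^\top)=(1+\operatorname{Tr}A^{-1}\Gamma)\det A\le\det(A+\Gamma)$. Iteration and continuity give \eqref{eq.det}. In particular, $\E\det\widehat\Gamma\le\det\Gamma$.

\subsection{Error Decomposition}
For a tuple $\boldsymbol\omega$ whose features span $V$, define
\[
\Xi(\boldsymbol\omega,D)=\frac N{B^2}\sup_{g\in V}\Big\{\frac1{64}\|Tg-f_\rho\|_\rho^2-\frac14\|g-f_\rho\|_N^2\Big\}.
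\]
Fix $h\in\HH$. Let $\varepsilon_i=y_i-f_\rho(x_i)$, and let $\Pi'$ be the empirical projection onto $V+\mathbb Rh$.

\begin{lemma}\label{lem.dec}
For the tuple selected by \texttt{RAS},
\[
\|\widehat f_\lambda-f_\rho\|_\rho^2\le64\|h-f_\rho\|_N^2
+32\underbrace{\big(\|u_M\|_N^2-\|y-h\|_N^2\big)}_{\text{optimization error}}
+96\underbrace{\|\Pi'\varepsilon\|_N^2}_{\text{variance}}
+64\underbrace{B^2\Xi/N}_{\text{design error}} .
\]
\end{lemma}
\begin{proof}
By the definition of $\Xi$, the left side is at most $16\|\widehat g-f_\rho\|_N^2+64B^2\Xi/N$. Let $\Delta$ be the optimization error. Expanding the squares gives
\[
\|\widehat g-f_\rho\|_N^2=\|h-f_\rho\|_N^2+\Delta+2\ip{\Pi'\varepsilon}{\widehat g-h}_N .
\]
The last term is at most $\frac12\|\widehat g-f_\rho\|_N^2+\|h-f_\rho\|_N^2+3\|\Pi'\varepsilon\|_N^2$. Rearranging proves the claim.
\end{proof}

\subsection{Estimates of the Error Terms}
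\begin{lemma}[Optimization error]\label{lem.opt}
$\|u_M\|_N^2-\|y-h\|_N^2\le4\lambda\|h\|_\HH^2+\|y\|_N^2/N$.
\end{lemma}
\begin{proof}
The sequence $\Delta_t=\|u_t\|_N^2-\|y-h\|_N^2$ is nonincreasing. Since
\[
\|u_t\|_N^2=\ip{u_t}y_N\le\ip{u_t}h_N+\tfrac12\|u_t\|_N^2+\tfrac12\|y-h\|_N^2,
\]
the Cauchy--Schwarz inequality in $L^2(\nu)$ gives $\Delta_t\le2\ip{u_t}h_N\le2\|h\|_\HH\sqrt{Z_{t+1}}$.

If the second condition in \eqref{eq.stop} holds at $M$, then $\Delta_M\le\lambda\|h\|_\HH^2+Z_{M+1}/\lambda\le\lambda\|h\|_\HH^2+\|y\|_N^2/N$. If the first holds and $\Delta_M>0$, then for $t\le M$
\[
\frac1{\Delta_t}-\frac1{\Delta_{t-1}}\ge\frac{X_tZ_t}{\Delta_{t-1}^2}\ge\frac{X_t}{4\|h\|_\HH^2}.
\]
Summing over $t$ gives $\Delta_M\le4\lambda\|h\|_\HH^2$.
\end{proof}

The next lemma turns bounds for a fixed tuple into bounds for the selected tuple.

\begin{lemma}[Label-free domination]\label{lem.dom}
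Given $D$, the law of $(\omega_1,\dots,\omega_k)$ on the event $\{M=k\}$ has density at most $N(2/\lambda)^k\det\widehat\Gamma/k!$ with respect to $\nu^{\otimes k}$.

Consequently, let $A\ge1$, and suppose that $\E_D[e^{F(\boldsymbol\omega,D)}\det\widehat\Gamma]\le A^k\det\Gamma$ for all $k\ge0$ and all fixed $\boldsymbol\omega\in\Omega^k$. Then the selected tuple satisfies
\[
\E F\le\log N+2A\,\GG(\lambda).
\]
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. For $k\ge1$, Gram--Schmidt orthogonalization gives $\prod_{t\le k}a_t(\omega_t)=\det\widehat\Gamma$. By \eqref{eq.gain}, the density on $\{M=k\}$ is therefore
\[
\prod_{t\le k}z_t(\omega_t)=\det\widehat\Gamma\,\prod_{t\le k}X_t .
\]
The algorithm did not stop at time $k-1$. Hence $\sum_{t<k}\lambda X_t<1$ and $\lambda X_k\le\lambda\|u_{k-1}\|_N^2/Z_k<N$. By the inequality of arithmetic and geometric means, $\prod_{t<k}\lambda X_t\le1/(k-1)!\le2^k/k!$. This proves the density bound.

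Multiply by $e^F$, integrate, and sum over $k$ with \eqref{eq.fred}. We get $\E e^F\le N\det(I+2AL/\lambda)\le Ne^{2A\GG(\lambda)}$. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}[Variance]\label{lem.var}
For the selected tuple, $\E\|\Pi'\varepsilon\|_N^2\le4B^2(\log(eN)+3\GG(\lambda))/N$.
\end{lemma}
\begin{proof}
Fix a $k$-tuple and the inputs. Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$, and let $|\cdot|$ be the Euclidean norm. By Assumption \ref{a.noise},
\[
\E e^{|\Pi'\varepsilon|^2/(4B^2)}=\E e^{\xi^\top\Pi'\varepsilon/(\sqrt2B)}\le\E e^{|\Pi'\xi|^2/4}\le2^{(k+1)/2}.
\]
The matrix $\widehat\Gamma$ depends only on the inputs, and $\E\det\widehat\Gamma\le\det\Gamma$. So Lemma \ref{lem.dom} applies to $F=N\|\Pi'\varepsilon\|_N^2/(4B^2)-1$ with $A=\sqrt2$.
\end{proof}

\begin{lemma}[Design error]\label{lem.dev}
For every fixed $\boldsymbol\omega\in\Omega^k$, $\E[e^\Xi\det\widehat\Gamma]\le36^k\det\Gamma$. Hence $\E\,\Xi\le\log N+72\,\GG(\lambda)$ for the selected tuple.
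\end{lemma}
\begin{proof}
Rescale so that $B=1$, and write $f=f_\rho$. By convexity, any random variable $\zeta\in[0,4]$ satisfies
\begin{equation}\label{eq.mgf}
\E e^{-\zeta/4}\le e^{-\E\zeta/8}.
\end{equation}
This settles $k=0$. If $k>N/4$, then $\Xi\le N/16\le k$, and \eqref{eq.det} suffices. If $\Gamma$ is singular, so is $\widehat\Gamma$ almost surely. We may thus assume $1\le k\le N/4$ and $\Gamma\succ0$.

\emph{Step 1: moving the determinant to half of the sample.} Let $v_i=(\psi_{\omega_j}(x_i))_{j\le k}$, $n=\lfloor N/2\rfloor$ and $S=\sum_{i\le n}v_iv_i^\top$. By the Cauchy--Binet formula, $\det(N\widehat\Gamma)$ is the sum of $\det((v_i)_{i\in I})^2$ over the $k$-subsets $I$ of $\{1,\dots,N\}$. Likewise, $\det S$ is this sum over the $k$-subsets of $\{1,\dots,n\}$. Since $\Xi$ is symmetric in the inputs and $n-k+1\ge N/4$,
\begin{equation}\label{eq.half}
\E[e^\Xi\det(N\widehat\Gamma)]=\frac{\binom Nk}{\binom nk}\,\E[e^\Xi\det S]\le4^k\,\E[e^\Xi\det S].
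\end{equation}
Fix $x_1,\dots,x_n$ with $\det S>0$. Write $\E'$ for the expectation over the other inputs.

\emph{Step 2: an integrated bound.} For $\beta\in\mathbb R^k$ let $g_\beta=\sum_j\beta_j\psi_{\omega_j}$, and put
\[
\Phi(\beta)=\frac N{16}\|Tg_\beta-f\|_\rho^2-\frac14\sum_{i>n}(Tg_\beta-f)^2(x_i)-\frac14\sum_{i\le n}(g_\beta-f)^2(x_i).
\]
By \eqref{eq.mgf}, $N-n\ge N/2$ and Fubini's theorem,
\begin{equation}\label{eq.int}
\E'\int e^{\Phi(\beta)}d\beta\le\int e^{-\frac14\sum_{i\le n}(g_\beta-f)^2(x_i)}d\beta\le(4\pi)^{k/2}(\det S)^{-1/2}.
\end{equation}

\emph{Step 3: from the integral to the supremum.} Let $H=S+N\Gamma$, and let $\xi$ be centered Gaussian with covariance $H^{-1}$. For each $\beta$, Jensen's inequality under the law of $\beta+\xi$ gives
\[
\log\int e^\Phi\ \ge\ \E_\xi\Phi(\beta+\xi)+\frac k2\log(2\pi e)-\frac12\log\det H .
\]
Clipping is $1$-Lipschitz and fixes $f$, so
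\begin{align*}
\|Tg_{\beta+\xi}-f\|_\rho^2&\ge\tfrac12\|Tg_\beta-f\|_\rho^2-\|g_\xi\|_\rho^2,\\
(Tg_{\beta+\xi}-f)^2&\le2(g_\beta-f)^2+2\min\{4,g_\xi^2\}.
\end{align*}
We also have $(g_{\beta+\xi}-f)^2\le2(g_\beta-f)^2+2g_\xi^2$ and $\E_\xi[N\|g_\xi\|_\rho^2+\sum_{i\le n}g_\xi^2(x_i)]=k$. Since $H\succeq N\Gamma$, it follows that
\[
\E_\xi\Phi(\beta+\xi)\ge\frac N{32}\|Tg_\beta-f\|_\rho^2-\frac N2\|g_\beta-f\|_N^2-k-\Lambda,
\]
where $\Lambda=\frac12\sum_{i>n}\min\{4,v_i^\top(N\Gamma)^{-1}v_i\}$. Taking the supremum over $\beta$,
\[
e^{2\Xi}\le e^{k+\Lambda}(2\pi e)^{-k/2}(\det H)^{1/2}\int e^\Phi .
\]
The variable $\Lambda$ is a sum of at most $N$ independent terms in $[0,2]$, each of mean at most $k/(2N)$. As $e^t\le1+4t$ on $[0,2]$, we get $\E'e^\Lambda\le e^{2k}$. The Cauchy--Schwarz inequality and \eqref{eq.int} now yield
\[
\E'e^\Xi\le e^{3k/2}\Big(\frac{\det H}{\det S}\Big)^{1/4}\le e^{3k/2}\,\frac{\det H}{\det S}.
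\]
By \eqref{eq.det}, $\E\det H\le(2N)^k\det\Gamma$. Insert these bounds in \eqref{eq.half} and use $8e^{3/2}<36$. The last claim follows from Lemma \ref{lem.dom}.
\end{proof}

\subsection{Estimates for General Powers}
In this part the process runs in $L^2_{\rho_X}$, and $E_t=\|u_t\|_\rho^2$. We write $\E_{t_0}$ for the expectation given the first $t_0$ draws.

\begin{lemma}[Volume budget]\label{lem.vol}
For $p<\infty$, $\eta>0$, $t_0\ge0$ and $n\ge1$,
\[
\E_{t_0}\sum_{t=t_0+1}^{t_0+n}\int\min\{w_t,a_t/\eta\}\,d\nu\le2\,\GG(\eta/n).
\]
\end{lemma}
\begin{proof}
Let $v_t=\psi_{\omega_t}/\sqrt{w_t(\omega_t)}$, so that $\E_{t-1}[v_t\otimes v_t]\preceq L$. Put $A_t=I+\eta^{-1}\sum_{t_0<j\le t}v_j\otimes v_j$ and $\zeta_t=\|(I-\Pi_{t-1})v_t\|^2/\eta$. Since $A_{t-1}^{-1}\succeq I-\Pi_{t-1}$, we have $\det A_t\ge(1+\zeta_t)\det A_{t-1}$. The $t$-th integral equals $\E_{t-1}\min\{1,\zeta_t\}$, which is at most $2\E_{t-1}\log(1+\zeta_t)$. The left side is thus at most $2\E_{t_0}\log\det A_{t_0+n}$. By concavity and monotonicity of $\log\det$, this is at most $2\log\det(I+nL/\eta)$.
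\end{proof}

\begin{lemma}[Overlap]\label{lem.over}
Let $\ell\ge1$, and let $v$ and $v'=v^\ell/\int v^\ell d\nu$ be probability densities. If $A_1,A_2,b>0$ and $A_1A_2b^{\ell-1}\ge1$, then
\[
\int\big(\min\{v,A_1v'\}+\min\{v',A_2v\}+b\,vv'\big)\,d\nu\ge\frac12 .
\]
\end{lemma}
\begin{proof}
Suppose first that $\int v^\ell d\nu\le2^{1-\ell}A_1$. Then $A_1v'\ge v$ on $\{v\ge1/2\}$, and this set carries at least half of the mass of $v$.

In the opposite case, on $\{2bv<1\}$ we have $v'\le vb^{1-\ell}/A_1\le A_2v$. On the complement we have $bvv'\ge v'/2$. So the integrand is at least $v'/2$ everywhere.
\end{proof}

\begin{lemma}[Restarting]\label{lem.restart}
Let $\gamma<1$, $\varsigma>0$ and $E_0\le C$. Suppose that for each real $n_0\ge1$, with $\tau=\min\{t:E_t\le n_0^{-\varsigma}\}$, there are random variables $I_t$ with $I_t\ge c>0$ for $t\le\tau$ and
\[
\E_{t_0}\sum_{t=t_0+1}^{(t_0+n)\wedge\tau}I_t\le Cn_0^{1-\gamma}n^\gamma\qquad\text{for all }t_0\ge0,\ n\ge n_0 .
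\]
Then $\E E_M\le C'M^{-\varsigma}$, where $C'$ depends only on $c,C,\gamma,\varsigma$.
\end{lemma}
\begin{proof}
Given the first $t_0$ draws, the probability of $\tau>t_0+n$ is at most $(C/c)(n_0/n)^{1-\gamma}$. This is at most $1/2$ when $n$ is a sufficiently large constant times $n_0$. Iterating over blocks of this length gives $\Pr(E_M>\delta)\le2\exp(-c'M\delta^{1/\varsigma})$ for $0<\delta\le1$. Now integrate over $\delta$, using $E_M\le C$.
\end{proof}

We also use the following pointwise bound, where $a=a_t$, $w=w_t$, $z=z_t$ and $A,b,\eta>0$:
\begin{equation}\label{eq.amgm}
\frac{bwz}a+A\min\Big\{w,\frac a\eta\Big\}\ge\min\Big\{Aw,\frac{bz}\eta\Big\}.
\end{equation}
It is clear if $a\ge\eta w$, or if $a=0$ (then $z=0$). Otherwise the left side is at least $2\sqrt{Aw\cdot bz/\eta}$.

\subsection{Proofs of Main Results}
The lower bounds use the Rudin--Shapiro signs $\epsilon_k=\pm1$, which satisfy $|\sum_{k=1}^J\epsilon_ke^{ikt}|\le5\sqrt J$ for all $J$ and $t$ \cite{Ru59}. Put $\chi_k=\epsilon_k\varphi_k$ and $\bar\chi=J^{-1/2}\sum_{k=1}^J\chi_k$. Then $\|\bar\chi\|_\rho=1$ and $|\bar\chi|\le8$.

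\begin{proof}[Proof of Theorem \ref{thm.oneshot}]
Let $J=\lceil(M/c_1)^{\gamma/(2r+\gamma+1)}\rceil$, with $c_1\in(0,1]$ fixed below. If $c$ is small enough in terms of $c_1$, then $J^{-2r/\gamma-1}\ge1/N$. Let $y=f_\rho(x)$, where
\begin{equation}\label{eq.target}
f_\rho=1+J^{-r/\gamma}\bar\chi .
\end{equation}
Then $|f_\rho|\le9$. Since $L\varphi_k=\nu(k)\varphi_k$, we have $\|L^{-r}f_\rho\|_\rho^2\le2\nu(0)^{-2r}$.

Let $Y_k=\ip y{\varphi_k}_N^2$, and let $n_k$ be the multiplicity of $k$ in the pool. For $1\le k\le J$,
\[
\E Y_k\le J^{-2r/\gamma-1}+81/N\le82J^{-2r/\gamma-1}.
\]
Chebyshev's inequality gives $\Pr(Y_0\ge1/4)\ge1-4/N\ge1/2$. The pool is independent of the data, so the event $\mathcal A=\{Y_0\ge1/4,\ n_0\ge1\}$ has probability at least $\nu(0)/2$.

On $\mathcal A$, a given draw equals $k$ with probability at most $n_kY_k/(n_0Y_0)\le8Y_kn_k/(n_0+1)$. For multinomial counts and $k\ne0$,
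\[
\E\frac{n_k}{n_0+1}=\frac{\nu(k)}{\nu(0)}\Pr(n_0\ge1)\le|k|^{-1/\gamma}.
\]
Hence the number $U$ of draws in $(J/2,J]$ satisfies
\[
\E[U\mathbf 1_{\mathcal A}]\le C_\gamma MJ^{-(2r+1)/\gamma}\le C_\gamma c_1J .
\]
For small $c_1$, Markov's inequality shows that $U\le J/4$ with probability at least $\nu(0)/4$. On that event at least $J/4$ of the frequencies $1,\dots,J$ are missed. The squared distance from $f_\rho$ to $V$ is then at least $J^{-2r/\gamma}/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.oracle}]
Take expectations in Lemma \ref{lem.dec} and insert Lemmas \ref{lem.opt}, \ref{lem.var} and \ref{lem.dev}. Since $\E\|y\|_N^2\le2B^2$ and $h$ was arbitrary, the risk bound follows. Lemma \ref{lem.dom} with $F=k$ and $A=e$ bounds $\E M$.

For the pooled version, apply these bounds conditionally on the pool, with $L$ replaced by $L_P=\frac1P\sum_{j\le P}\psi_{\omega_j}\otimes\psi_{\omega_j}$. By concavity, $\E\log\det(I+L_P/\lambda)\le\GG(\lambda)$. If $A\succeq\lambda I$ and $P\ge\kappa^2/\lambda$, the Sherman--Morrison formula gives
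\[
\E\Big(A+\frac{\psi_\omega\otimes\psi_\omega}P\Big)^{-1}\preceq A^{-1}-\frac{A^{-1}LA^{-1}}{2P}\preceq\Big(A+\frac L{2P}\Big)^{-1}.
\]
Applying this to one candidate at a time yields $\E(L_P+\lambda I)^{-1}\preceq2(L+\lambda I)^{-1}$. So the infimum in the theorem at most doubles in expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.power}(a)]
Rescale so that $R=1$. For $n_0\ge1$ put
\begin{equation}\label{eq.par}
\lambda=n_0^{-1/\alpha_p},\qquad b=n_0\lambda,\qquad W=n_0\lambda^\gamma,\qquad\eta=n_0^{1-1/\gamma}.
\end{equation}
The definition of $\alpha_p$ gives
\begin{equation}\label{eq.rel}
b=(\eta/W)^s .
\end{equation}
Let $\tau$ be the first $t$ with $E_t\le\lambda^{2r}$. By H\"older's inequality for the spectral measure of $L$,
\[
E_{t-1}=\ip{u_{t-1}}{f_\rho}\le\|L^ru_{t-1}\|\le Z_t^rE_{t-1}^{1/2-r}.
\]
Thus $Z_t\ge E_{t-1}^{1+1/(2r)}$, and so $0\le E_t\le E_{t-1}(1-X_tE_{t-1}^{1/(2r)})$. This shows that $X_t\le1/\lambda$ for $t\le\tau$. Since $2r\le1$, it also shows that $E_t^{-1/(2r)}\ge E_{t-1}^{-1/(2r)}+X_t$ for $t<\tau$. Therefore
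\begin{equation}\label{eq.sum}
\sum_{t\le\tau}X_t\le2/\lambda .
\end{equation}

For $p=\infty$, \eqref{eq.gain} gives $X_t\ge\kappa^{-2}$. Hence $\tau\le2\kappa^2/\lambda$, which proves the claim. For $p<\infty$ define
\[
I_t=\int\Big(\frac{bw_tz_t}{a_t}+\min\Big\{w_t,\frac{a_t}\eta\Big\}+W\min\Big\{w_t,\frac{a_t}b\Big\}\Big)d\nu .
\]
The first term integrates to $b\,\E_{t-1}X_t$. By \eqref{eq.sum} and Lemma \ref{lem.vol}, the expected sum of $I_t$ over a block of $n\ge n_0$ steps, stopped at $\tau$, is at most
\[
2n_0+2\GG(\eta/n)+2W\GG(b/n)\le Cn_0^{1-\gamma}n^\gamma .
\]
On the other hand, two uses of \eqref{eq.amgm} and the bound $a_t\le\kappa^2$ give
\[
3\kappa^2I_t\ge\int\Big(\min\{z_t,Ww_t\}+\min\Big\{w_t,\frac b\eta z_t\Big\}+bw_tz_t\Big)d\nu .
\]
For $p=0$ we have $b=w_t=1$, so the right side is at least $1$. For $p>0$, one of $w_t,z_t$ is proportional to the $(1/s)$-th power of the other. By \eqref{eq.rel}, $W\cdot(b/\eta)\cdot b^{1/s-1}=1$. Lemma \ref{lem.over} therefore bounds the right side below by $1/2$. Lemma \ref{lem.restart} with $\varsigma=2r/\alpha_p$ completes the proof.
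\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.power}(b)]
\emph{The instance.} Use \eqref{eq.par} with $n_0=M$, and let $J=\lceil16\lambda^{-\gamma}\rceil$. Put $d_1=\varphi_{J+1}$, $d_2=\varphi_{J+2}$ and $d=(d_1-d_2)/\sqrt2$. Consider
\begin{itemize}
\item $J$ \emph{useful} functions $\sigma_1\chi_k$, sharing the mass $m_1$ equally;
\item $2M$ \emph{decoys} $\sigma_2(\varphi_{-j}+M^{-1/2}\bar\chi)$, $1\le j\le2M$, sharing the mass $m_2$ equally.
\end{itemize}
The parameters are
\[
4\,(m_1,\sigma_1^2,m_2,\sigma_2^2)=
\begin{cases}(1,\ \lambda^{1-\gamma},\ \eta,\ 1),&p\ge2,\\ (\lambda^{1-\gamma},\ 1,\ 1,\ \eta),&p<2.\end{cases}
\]
Each such function $\psi'$ gives a feature $\psi'+(1-\|\psi'\|_\rho^2)^{1/2}d$ of unit norm. Two more features, $d_1$ and $d_2$, share the remaining mass equally, so each has mass at least $1/4$. All features are bounded by $7$. The target is
\[
f_\rho=2(d_1+d_2)+\lambda^r\bar\chi,\qquad|f_\rho|\le14 .
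\]

\emph{The assumptions.} Let $L_1$ and $L_2$ be $\int\psi'\otimes\psi'\,d\nu$ over the useful functions and over the decoys. Let $\Pi_d$ and $\Pi_\chi$ project onto the spans of $d_1,d_2$ and of $\chi_1,\dots,\chi_J$. Then $L\preceq2(L_1+L_2+\Pi_d)$.

The effective dimension is monotone and subadditive in the operator. For an operator of rank $k$ and trace $v$, its value at $t$ is at most $\min\{k,v/t\}\le k^{1-\gamma}v^\gamma t^{-\gamma}$. Here $L_1$ has rank at most $17\lambda^{-\gamma}$ and trace $\lambda^{1-\gamma}/16$, while $L_2$ has rank $2M$ and trace at most $\eta/8$. So Assumption \ref{a.cap} holds with an absolute $Q$.

Next, $\Pi_d\preceq4L$ and $(\lambda/272)\Pi_\chi\preceq L_1\preceq2L+2\Pi_d$. Hence $L\succeq c(\Pi_d+\lambda\Pi_\chi)$ with $c$ absolute. The map $t\mapsto t^{2r}$ is operator monotone, so for every $v$
\[
\ip{f_\rho}v^2\le9\ip v{(\Pi_d+\lambda^{2r}\Pi_\chi)v}\le C\|L^rv\|^2 .
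\]
By the Riesz representation theorem, Assumption \ref{a.src} holds with an absolute $R$.

\emph{The first two steps.} At each of these steps, the unselected members of $\{d_1,d_2\}$ have correlation $2$ with the residual, provided that no other feature has been chosen. All other features have correlation at most $\sqrt3$ in absolute value. Thus, for every $p$, the first two draws are $d_1$ and $d_2$ with probability at least $1/8$. On this event the process continues as if the features were the functions $\psi'$ and the target were $\lambda^r\bar\chi$.

\emph{The next $M$ steps.} Suppose that $k\le J/2$ useful functions and a set $\mathcal D$ of at most $M$ decoys have been selected. Put $\vartheta=1-k/J$, and let $\bar\chi_\perp$ be $\bar\chi$ with the selected $\chi_i$ removed. The residual is
\[
u=\frac{\lambda^r}{1+\vartheta|\mathcal D|/M}\Big(\bar\chi_\perp-\frac\vartheta{\sqrt M}\sum_{j\in\mathcal D}\varphi_{-j}\Big),
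\]
because this vector is orthogonal to the selected functions and differs from $\lambda^r\bar\chi$ by an element of their span. In particular,
\[
\|u\|^2=\frac{\lambda^{2r}\vartheta}{1+\vartheta|\mathcal D|/M}\ge\frac{\lambda^{2r}}4 .
\]
Let $\varrho$ be the correlation of $u$ with an unselected useful function, divided by its correlation with an unselected decoy. Then
\[
\varrho^2=\frac{\sigma_1^2M}{\sigma_2^2J\vartheta^2}\le\frac{\sigma_1^2W}{4\sigma_2^2}
=\begin{cases}b/4,&p\ge2,\\W/(4\eta),&p<2.\end{cases}
\]
For $p=\infty$ we have $b=1$, so no useful function is ever chosen. For $p<\infty$, at least half of the decoys are unselected. A new useful function is therefore drawn with probability at most $2m_1\varrho^p/m_2$. By \eqref{eq.rel}, this is at most
\[
\frac{2b^{1/s}}\eta=\frac2W\quad(p\ge2),\qquad
2\lambda^{1-\gamma}\Big(\frac W\eta\Big)^s=\frac{2\lambda^{1-\gamma}}b=\frac2W\quad(p<2).
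\]
The count of selected useful functions, stopped when it exceeds $J/2$, thus has expectation at most $2M/W\le J/8$. It stays at most $J/2$ with probability at least $3/4$. We conclude that
\[
\E E_M\ge\E E_{M+2}\ge\tfrac18\cdot\tfrac34\cdot\tfrac14\,\lambda^{2r}\ge\tfrac1{50}M^{-2r/\alpha_p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.beyond}]
(a) For $n_0\ge1$ put $\eta=n_0^{1-1/\gamma}$ and $\delta=\eta^\theta/n_0=n_0^{-\theta/\gamma-(1-\theta)}$. Let $\tau$ be the first $t$ with $E_t\le\delta$. The exponent conjugate to $q$ is $2/\theta$, so H\"older's inequality gives
\[
E_{t-1}^2=\ip{u_{t-1}}{f_\rho}^2\le Z_t\zeta_t,\qquad\zeta_t=\Big(\int z_t^{1/\theta}d\nu\Big)^\theta .
\]
Hence $X_t/\zeta_t\le(E_{t-1}-E_t)/E_{t-1}^2$. This is at most $1/E_t-1/E_{t-1}$ for $t<\tau$, and at most $1/\delta$ for $t=\tau$. So $\sum_{t\le\tau}X_t/\zeta_t\le2/\delta$. Define
\[
I_t=\int\Big(\frac{\eta^\theta z_t^2}{\zeta_ta_t}+\min\Big\{z_t,\frac{a_t}\eta\Big\}\Big)d\nu .
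\]
As before, its expected sum over a block of $n\ge n_0$ steps, stopped at $\tau$, is at most $2n_0+2\GG(\eta/n)\le Cn_0^{1-\gamma}n^\gamma$.

If $\zeta_t\le\eta^{\theta-1}$, then \eqref{eq.amgm} gives $I_t\ge1$. This always happens when $\theta=1$. Otherwise $1/2\le\theta<1$, and Jensen's inequality under $z_t\,d\nu$ gives $\int z_t^2d\nu\ge\zeta_t^{1/(1-\theta)}$. Then
\[
\kappa^2I_t\ge\eta^\theta\zeta_t^{\theta/(1-\theta)}\ge1 .
\]
Lemma \ref{lem.restart} proves (a).

(b) Give each of $\varphi_1,\dots,\varphi_{2M}$ the mass $\mu=(2M)^{-1/\gamma}$, and put the remaining mass on the zero function. Then $\NN(t)\le2M\min\{1,\mu/t\}\le t^{-\gamma}$.

The function $\mu^{\theta/2}(2M)^{-1/q}\sum_{k=1}^{2M}\varphi_k$ lies in $\mathcal F_q$. Any $M$ features miss $M$ of its terms, leaving a squared error of at least $\frac12(2M)^{-\theta/\gamma-(1-\theta)}$.

Each $\mu^{\theta/2}\varphi_k$ also lies in $\mathcal F_q$. For the projection $\Pi$ onto any $M$-dimensional space, $\sum_{k=1}^{2M}\|\Pi\varphi_k\|_\rho^2\le M$. Taking expectations, one of these $2M$ targets has expected squared distance at least $\mu^\theta/2$ from the space.
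\end{proof}

\end{document}
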